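\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Distributed Sparse Cuts in Fewer than $\sqrt n$ Rounds\\ on Unweighted Networks of Small Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse cut exposes a bottleneck of a network. We ask how fast a simple unweighted network with $n$ nodes, $m$ edges and diameter $D$ can find one in the CONGEST model. If there is a cut of conductance $\phi$ and balance $b$, an algorithm of Das Sarma, Molla and Pandurangan finds a cut of conductance $\tilde O(\sqrt\phi)$ in $\tilde O(\frac1b(\frac1\phi+n))$ rounds. They also prove a lower bound of $\tilde\Omega(\sqrt n+D)$ rounds, which uses edge weights.

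We show that unweighted networks of small diameter can do polynomially better than $\sqrt n$. For every fixed $\eps>0$ and every $\alpha\ge(\log n)^{O(1/\eps)}$, our randomized algorithm finds a cut of conductance at most $\alpha\phi$ in
\[
\tilde O\Big(n^{\eps}\big(D+\min\{(n^2D/\alpha)^{1/5},\ (mD/\alpha)^{1/3}\}\big)\Big)
\]
rounds, for all $\phi$ and $b$. When $D$ is polylogarithmic, this gives a polylogarithmic approximation of the sparsest cut in $\tilde O(n^{2/5+\eps})$ rounds. Conductance $\tilde O(\sqrt\phi)$ is then reached in $\tilde O(n^{1/3+\eps})$ rounds.

We also prove that this trade-off is optimal up to a factor $\tilde O(n^\eps)$ for worst-case $\phi$, whenever $D$ is at least a constant times $\log n$ and at most the minimum displayed above.
\end{abstract}

\section{Introduction}\label{sec:intro}

The conductance of a network governs how fast random walks mix on it and how much traffic it can carry. A cut of low conductance shows where the network is weak, and such cuts are the basic step of clustering and of expander decomposition. It is therefore natural to ask how long a network needs to find a sparse cut of itself with short messages.

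Das Sarma, Molla and Pandurangan \cite{DMP} initiated this study. Their main theorem concerns an unweighted $n$-node network that has a cut of conductance at most $\phi$ and balance $b$. It finds a cut of conductance $\tilde O(\sqrt\phi)$ in $\tilde O(\frac1b(\frac1\phi+n))$ rounds. They also give a lower bound of $\tilde\Omega(\sqrt n+D)$, where $D$ is the diameter, and ask whether the term $n$ can be lowered to $\sqrt n$. Later algorithms are faster (cf.\ Section~\ref{sec:related}), but each published bound that we know of has either a power of $1/\phi$ or a term that is at least $\sqrt n$.

The lower bound of \cite{DMP} uses links of weight zero. They keep the diameter small and cost nothing in a cut. In an unweighted network, the links that keep the diameter small must be paid for by every cut that they cross. We show that this changes the complexity of the problem. On networks of polylogarithmic diameter, the right exponent of $n$ is $1/3$ for the guarantee $\tilde O(\sqrt\phi)$, and it is $2/5$ for the much stronger guarantee $\tilde O(\phi)$. Both follow from one trade-off between time and approximation, for which we prove nearly matching upper and lower bounds.

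Our algorithm merges clusters level by level, and it has two main ingredients. The first is a diffusion that decides what to merge. Each cluster holds a probability distribution, and an edge averages the distributions at its ends at a rate inversely proportional to their $\ell_1$ distance. Little mass can then cross a sparse cut, while an entropy argument shows that neighboring distributions become close. The second ingredient keeps communication inside clusters cheap. We put a little extra weight on a breadth-first search (BFS) tree. After that, \emph{every} small set of nodes can be split into parts of low diameter, at a cost comparable to the boundary that the set already has.

\subsection{Model and Definitions}\label{sec:model}

\subsubsection{Distributed Computing Model}

The network is a connected, undirected, simple and unweighted graph $G=(V,E)$ with $n\ge4$ nodes, $m$ edges and diameter $D$. Nodes have distinct $O(\log n)$-bit identifiers and private random bits. We use the CONGEST model \cite{Peleg}: time proceeds in synchronous rounds, and an edge carries $O(\log n)$ bits in each direction per round. The notation $\tilde O$ hides factors polylogarithmic in $n$. ``With high probability'' means with probability at least $1-n^{-a}$ for any desired constant $a$.

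In $O(D)$ rounds the nodes build a rooted BFS tree $\cB$ and learn $n$, $m$ and an upper bound on the diameter that is tight within a factor of two. In the algorithms, $D$ stands for this bound. We use the standard fact that $j$ sums or minima can be computed and broadcast over $\cB$ in $O(D+j)$ rounds by pipelining \cite{Peleg}.

\subsubsection{Definitions}

For $S\subseteq V$, let $\bar S=V\setminus S$ and $\vol(S)=\sum_{v\in S}\deg(v)$. Let $\partial S$ be the set of edges with exactly one end in $S$, and $E(S)$ the set of edges with both ends in $S$. A function on nodes or edges is extended to sets by summation.

\begin{definition}[\textbf{Conductance}]
For $\emptyset\ne S\subsetneq V$, the cut $(S,\bar S)$ has conductance $\phi(S)=|\partial S|/\min\{\vol(S),\vol(\bar S)\}$. The least conductance of a cut is $\phi(G)$. Note that $n^{-2}\le\phi(G)\le1$.
\end{definition}

\begin{definition}[\textbf{Clusters and Aggregation}]
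The parts of a partition $\cP$ of $V$ are called clusters. Each cluster is named after one of its nodes, its leader, and every node knows the name of its cluster. In an \emph{aggregation} over $\cP$, every node holds an $O(\log n)$-bit value and learns the sum or the minimum of the values in its cluster.
\end{definition}

Our bounds are expressed through the quantities
\[
F(\alpha)=\min\Big\{\Big(\frac{n^2D}{\alpha}\Big)^{1/5},\Big(\frac{mD}{\alpha}\Big)^{1/3}\Big\},
\qquad
F_*=\min\big\{n^{1/3}D^{1/6},\ (mD)^{1/4}\big\}.
\]

\subsection{Problem Statement and Our Results}\label{sec:results}

\subsubsection{Problem Statement}

The network has a cut of conductance at most $\phi$, and it must find a cut whose conductance is not much larger. At the end, each node must know its own side. (In \cite{DMP} every node learns the entire cut. This may force $\Omega(n)$ bits through one edge, so it cannot be asked of a much faster algorithm.)

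\subsubsection{Our Results}

Our main result is the following trade-off.

\begin{theorem}[cf.\ Section~\ref{sec:algo}]\label{thm:main}
For every fixed $\eps\in(0,1]$ there is a constant $c=O(1/\eps)$ with the following property. Let $G$ be a simple unweighted network whose nodes are given $\phi\le1$ and $\alpha\ge\log^cn$. Suppose that $G$ has a cut $(S,\bar S)$ with $\phi(S)\le\phi$ and $\vol(S)\le m$. Then algorithm {\sc DiffusionCut} outputs, with high probability, a cut of conductance at most $\alpha\phi$ in which both sides have volume at least $\vol(S)/2$. The number of rounds is
\[
\tilde O\Big(\min\big\{\,n^{\eps}(D+F(\alpha)),\ \ D+(\alpha\phi)^{-1-\eps}\,\big\}\Big).
\]
If $\phi$ is not given, a cut of conductance at most $2\alpha\phi(G)$ is found with high probability in $\tilde O(n^\eps(D+F(\alpha)))$ rounds.
\end{theorem}

So a polylogarithmic approximation takes $\tilde O(n^\eps(D+n^{2/5}D^{1/5}))$ rounds. For small enough $\eps$, this is polynomially less than $\sqrt n$ whenever $D$ is. For the guarantee of \cite{DMP} the bound is smaller still.

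\begin{theorem}[cf.\ Section~\ref{sec:quadratic}]\label{thm:quad}
Let $\eps$, $c$, $G$, $\phi$ and $S$ be as in Theorem~\ref{thm:main}. A cut of conductance at most $\max\{\sqrt\phi,\ \phi\log^cn\}=\tilde O(\sqrt\phi)$, in which both sides have volume at least $\vol(S)/2$, can be found with high probability in
\[
\tilde O\Big(\min\big\{\,n^{\eps}(D+F_*),\ \ D+\phi^{-(1+\eps)/2}\,\big\}\Big)
\]
rounds. If $\phi$ is not given, a cut of conductance $\tilde O(\sqrt{\phi(G)})$ is found with high probability in $\tilde O(n^\eps(D+F_*))$ rounds.
\end{theorem}

Up to polylogarithmic factors, the displayed bound never exceeds the bound $\tilde O(\frac1b(\frac1\phi+n))$ of \cite{DMP}, and it does not depend on $b$. Note that we measure the balance of the output by volume, while $b$ in \cite{DMP} is the fraction of nodes on the smaller side.

We next show that $F(\alpha)$ and $F_*$ are the right quantities.

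\begin{theorem}[cf.\ Section~\ref{sec:lower}]\label{thm:lower}
There is a constant $c_0$ for which the following holds. Consider the simple unweighted networks with at most $n$ nodes, at most $m$ edges and diameter at most $D$, where $D\ge c_0\log n$. In each case below there is a value $\phi$ such that the stated task, on those networks with $\phi(G)\le\phi$ and with success probability $2/3$, needs the stated time, even if $\phi$ is known.
\begin{enumerate}
\item[(a)] If $\alpha\ge1$ and $D\le F(\alpha)$, finding a cut of conductance at most $\alpha\phi$ needs $\Omega(F(\alpha)/\log^2n)$ rounds.
\item[(b)] If $\beta\ge1$ and $D\le F_*/\sqrt\beta$, finding a cut of conductance at most $\beta\sqrt\phi$ needs $\Omega(F_*/(\sqrt\beta\log^2n))$ rounds.
\end{enumerate}
\end{theorem}

In these ranges of $D$, and for worst-case $\phi$, Theorems~\ref{thm:main} and~\ref{thm:quad} are therefore optimal up to a factor $\tilde O(n^\eps)$.

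\subsection{Outline of This Paper}

Section~\ref{sec:algo} develops the subroutines, assembles them, and proves Theorem~\ref{thm:main}. Section~\ref{sec:quadratic} derives Theorem~\ref{thm:quad}. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Related Work}\label{sec:related}

Kuhn and Molla \cite{KM} improved the running time of \cite{DMP} to $\tilde O(D+\frac1{b\phi})$. Their cut has conductance $\tilde O(\sqrt\phi)$ and keeps half of the balance. Maus and de Vos \cite{MdV} compute a value between $\phi(G)$ and $\sqrt{2.01\phi(G)}$ in $O(\log^2n/\phi(G))$ rounds. Sparse cuts are also computed within distributed expander decompositions \cite{CS,CMPS}. As observed in \cite{MdV}, the algorithm of Chen, Meierhans, Probst Gutenberg and Saranurak \cite{CMPS} gives an $O(\log^2n)$-approximation in $\tilde O(1/\phi^4)$ rounds.

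Some bounds do not depend on $\phi$. A sparsifier can be gathered at one node in $\tilde O(n)$ rounds (see \cite{MdV}). Approximate maximum flows \cite{GKKLP} and solutions of Laplacian systems \cite{FGLPSY}, the usual tools for sparse cuts, can be computed in $n^{o(1)}(D+\sqrt n)$ rounds. These two algorithms allow weights, and with weights $\sqrt n$ is a true barrier. Our gain is in running time. Our polylogarithmic ratio is larger than that of \cite{CMPS} and than the centralized ratio $O(\sqrt{\log n})$ of \cite{ARV}.

We borrow several ideas. Routing many commodities by local balancing goes back to Awerbuch and Leighton \cite{AL}, and nonlinear diffusions have been used for local clustering, for example in \cite{FWY}. Keeping distributions implicit, and probing them with fresh random vectors, is the method of the cut-matching game \cite{KRV}. Entropy has served as a potential in that game \cite{KKOV,Vaughn}. We estimate $\ell_1$ distances with Indyk's sketch \cite{Indyk}, which was used to estimate edge loads in \cite{GHRSS}. We partition by the random shifts of Miller, Peng and Xu \cite{MPX}. Repeated contraction that approximately preserves cuts is the idea of the expander hierarchy of Goranci, R\"acke, Saranurak and Tan \cite{GRST}, and our Lemma~\ref{lem:merge} plays the role of their boundary-linked decomposition. Scaling up a spanning tree is familiar from Laplacian solvers \cite{KMP}. Serving a few large clusters over a BFS tree is familiar from distributed spanning tree algorithms \cite{KP}.

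Our lower bound follows the paths-and-tree method of Peleg and Rubinovich \cite{PR} and Das Sarma et al.\ \cite{DHK}. Ghaffari and Kuhn \cite{GK} carried that method over to unweighted graphs for the minimum cut problem.

\section{A Distributed Algorithm for Sparse Cut}\label{sec:algo}

The algorithm builds partitions $\cP_0,\dots,\cP_k$ of $V$, starting from single nodes. The analysis follows an unknown sparse set $S$ through the levels. At each level we replace it by a nearby union of clusters. Its boundary grows by a polylogarithmic factor, while the total boundary of the clusters inside it shrinks by a factor of almost $\rho$, where $\rho$ is a parameter. After $k$ levels, most of its volume lies in clusters that are themselves sparse.

Each level costs $\tilde O(\rho^4)$ aggregations. Sections~\ref{sec:diffuse} and~\ref{sec:merge} describe how clusters are merged. Section~\ref{sec:split} shows how to keep aggregations cheap.

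\subsection{Estimating Distances in a Diffusion}\label{sec:diffuse}

Fix a partition $\cP$, edge weights $w_e\ge1$, and an integer $\rho$ with $5\le\rho\le n^2$. Let $H$ be the multigraph obtained by contracting every cluster and deleting loops. We call its vertices \emph{supernodes} and identify a set of supernodes with its union in $V$. Each supernode $u$ has a mass $\nu(u)>0$ with $\nu(u)\ge w(\partial u)$. Weights and masses are rationals of $O(\log n)$ bits.

With $O(1)$ aggregations and rounds we can perform one \emph{step on $H$}. In such a step every supernode announces a value, every edge computes a number from the values at its ends, and every supernode learns the sum or minimum over its edges. The leader makes the random choices of a supernode.

Let $N=\rho^2$. For $t=0,\dots,N$ we define a probability distribution $p^t_u$ on the supernodes for each supernode $u$. Initially $p_u^0$ is the point mass at $u$. For an edge $e=uv$ of $H$, put $\delta^t_e=\|p^t_u-p^t_v\|_1$. The algorithm will compute a multiple $d^t_e$ of $1/\rho$ such that
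\begin{equation}\label{eq:length}
\delta_e^t+1/\rho\ \le\ d_e^t\ \le\ 4(\delta^t_e+1/\rho).
\end{equation}
The next distributions are then defined by
\begin{equation}\label{eq:update}
p_u^{t+1}=p_u^t+\frac1{\nu(u)}\sum_{e=uv}c^t_e\,(p_v^t-p_u^t),
\qquad c_e^t=\frac{w_e}{2\rho\,d_e^t}.
\end{equation}
Since $c^t_e\le w_e/2$, the rates at $u$ sum to at most $\nu(u)/2$. So \eqref{eq:update} is a convex combination. The distributions are never stored. Only the numbers $d_e^t$ are stored, at the ends of $e$.

\begin{algorithm}[H]
\caption{\sc Diffuse}
\textbf{Input:} $\cP$, $w$, $\nu$, $\rho$.\quad \textbf{Output:} $d_e^t$ for all edges $e$ of $H$ and $0\le t<N$.
\begin{algorithmic}[1]
\FOR{$t=0$ to $N-1$}
\FOR{$\Theta(\log n)$ independent trials}
\STATE Each supernode $u$ draws a fresh standard Cauchy variable $\xi_u$ and sets $x_u=\xi_u$.
\STATE Apply the updates \eqref{eq:update} of times $0,\dots,t-1$ to the numbers $x_u$.
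\STATE Each edge $e=uv$ records $|x_u-x_v|$.
\ENDFOR
\STATE Each edge sets $d^t_e$ to $2\cdot(\text{median of its records})+2/\rho$, rounded up to a multiple of $1/\rho$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sketch}
{\sc Diffuse} takes $O(\rho^4\log n)$ steps on $H$ with $O(\log n)$-bit values. It always has $d_e^t\ge1/\rho$. With high probability, \eqref{eq:length} holds for all $e$ and $t$.
\end{lemma}

\begin{proof}
There are $O(N^2\log n)$ steps, and $d_e^t\ge1/\rho$ by construction. Fix $t$, condition on all earlier times, and first assume exact arithmetic. By linearity a trial ends with $x_u=\langle p_u^t,\xi\rangle$. The Cauchy distribution is $1$-stable, so $x_u-x_v$ is distributed as $\delta_e^tZ$ with $Z$ standard Cauchy. We have $\Pr[|Z|<1/2]=\Pr[|Z|>2]<0.3$. By a Chernoff bound, the median lies in $[\delta_e^t/2,\,2\delta_e^t]$ with high probability.

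Now let $a$ be a large constant. Truncate each $\xi_u$ to $[-n^a,n^a]$, which changes nothing with high probability. Round $\xi_u$, and each term $c_e(x_v-x_u)/\nu(u)$ of an update, to a multiple of $n^{-a}$. An exact update does not increase $\ell_\infty$ distances. So each $x_u$ has error at most $(Nm+1)n^{-a}\le1/(4\rho)$, and the median has error at most $1/(2\rho)$. Hence $\delta_e^t+1/\rho\le d_e^t\le4\delta_e^t+4/\rho$. A union bound over $e$ and $t$ completes the proof.
\end{proof}

\paragraph{Convention.} We analyze an ideal run, in which any $d_e^t$ that violates \eqref{eq:length} is replaced by $\lceil\rho\delta_e^t+1\rceil/\rho$. In the ideal run \eqref{eq:length} always holds. The real run coincides with it with high probability.

\medskip
The diffusion has two useful properties. The first is that little mass crosses a cut of small weight.

\begin{lemma}\label{lem:leak}
Let $S$ be a set of supernodes and let $g_u^t=p_u^t(S)$. For all $t\le N$,
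\[
\sum_u\nu(u)g_u^t=\nu(S)
\qquad\text{and}\qquad
\lambda_t:=\sum_u\nu(u)\,|g_u^t-\mathbf 1_S(u)|\le\frac\rho2\,w(\partial S).
\]
\end{lemma}

\begin{proof}
The numbers $g_u^t$ obey \eqref{eq:update}, and an edge adds opposite amounts to $\nu(u)g_u$ and $\nu(v)g_v$. This gives the first claim. Next, $\lambda_t=\sum_{u\in S}\nu(u)(1-g^t_u)+\sum_{u\notin S}\nu(u)g^t_u$, so edges outside $\partial S$ do not change $\lambda_t$. An edge $e=uv$ with $u\in S$ and $v\notin S$ changes it by
\[
2c_e^t(g^t_u-g^t_v)\le c^t_e\delta^t_e\le w_e/(2\rho).
\]
Since $\lambda_0=0$ and $t\le\rho^2$, the second claim follows.
\end{proof}

The second property is that long edges increase concave potentials. For a concave function $\Psi$ on distributions, let
\[
J_\Psi(p,q)=\Psi\Big(\frac{p+q}2\Big)-\frac{\Psi(p)+\Psi(q)}2\ \ge0 .
\]
Let $\Ent(p)\in[0,\ln n]$ be the entropy of $p$. Then $J_{\Ent}(p,q)$ is the average of the Kullback--Leibler divergences of $p$ and of $q$ from $(p+q)/2$. Pinsker's inequality, $\mathrm{KL}(p\|r)\ge\frac12\|p-r\|_1^2$, therefore gives
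\begin{equation}\label{eq:pinsker}
J_{\Ent}(p,q)\ge\|p-q\|_1^2/8 .
\end{equation}

\begin{lemma}\label{lem:potential}
Let $\Psi\ge0$ be concave. For each $t<N$, let $X_t$ be a set of edges $e=uv$ of $H$ that all satisfy $J_\Psi(p_u^t,p_v^t)\ge(\delta_e^t)^2/8$. Then
\[
\frac1N\sum_{t<N}\sum_{e\in X_t}w_ed_e^t\ \le\ \frac{64}\rho\sum_u\nu(u)\Psi(p_u^N)+\frac8\rho\max_{t<N}w(X_t).
\]
\end{lemma}

\begin{proof}
Let $\Phi_t=\sum_u\nu(u)\Psi(p_u^t)$. By \eqref{eq:update}, $p_u^{t+1}$ is a convex combination of $p_u^t$ and the midpoints $(p_u^t+p_v^t)/2$, in which the midpoint of $e=uv$ has coefficient $2c_e^t/\nu(u)$. Apply concavity at each $u$ and sum:
\[
\Phi_{t+1}-\Phi_t\ \ge\ \sum_{e=uv}4c_e^t\,J_\Psi(p_u^t,p_v^t)\ \ge\ \frac1{4\rho}\sum_{e\in X_t}w_e\frac{(\delta_e^t)^2}{d_e^t}.
\]
Since $\Phi_0\ge0$, we get $\sum_t\sum_{e\in X_t}w_e(\delta^t_e)^2/d^t_e\le4\rho\,\Phi_N$.

Write $\delta=\delta_e^t$ and $d=d_e^t$. By \eqref{eq:length}, $\delta\ge\max\{0,\,d/4-1/\rho\}$, so $\delta^2\ge d^2/16-d/(2\rho)$. That is, $d\le16\delta^2/d+8/\rho$. Multiply by $w_e$, sum over $t$ and $e\in X_t$, and divide by $N=\rho^2$.
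\end{proof}

\subsection{Merging Clusters}\label{sec:merge}

We use the partition of Miller, Peng and Xu \cite{MPX} in the following integer form. Consider a multigraph with at most $n$ vertices, integer edge lengths $\ell_e\ge0$, and a radius $R\ge1$. Each vertex $u$ independently draws an exponential variable $\eta_u$ of rate $\kappa=\ln(2n)/R$, conditioned on $\eta_u\le R$. Each vertex $v$ takes as its \emph{center} $z(v)$ the vertex $u$ that minimizes $\dist_\ell(u,v)-\lfloor\eta_u\rfloor$, with ties broken by identifier. Vertices with the same center form a part. We call this the \emph{shifted partition}.

\begin{lemma}[after \cite{MPX}]\label{lem:mpx}
For every $v$ we have $\dist_\ell(z(v),v)\le R$, and every shortest path from $z(v)$ to $v$ lies in the part of $v$. An edge $e$ joins different parts with probability at most $6\ln(2n)\ell_e/R$. If every $v$ has a shortest path from $z(v)$ with at most $h$ edges, then $h$ Bellman--Ford steps compute the partition.
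\end{lemma}

\begin{proof}
Comparing $z(v)$ with the candidate $v$ gives the distance bound. If a vertex on a shortest path from $z(v)$ to $v$ preferred another center, then so would $v$. In a Bellman--Ford step each vertex forwards only its best pair (value, center). After $h$ steps it holds the best pair over all paths with at most $h$ edges.

The ends of an edge of length $0$ have the same center. Let $e=vv'$ have $\ell_e\ge1$, and first drop the conditioning. By memorylessness, the two smallest values of $\dist_\ell(u,v)-\eta_u$ are within $x$ of each other with probability at most $1-e^{-\kappa x}\le\kappa x$ \cite{MPX}. If their gap exceeds $2\ell_e+1$, then it exceeds $2\ell_e$ after rounding, and so $z(v')=z(v)$. Thus $e$ is cut with probability at most $3\kappa\ell_e$. The event that all $\eta_u\le R$ has probability at least $1/2$, so conditioning on it at most doubles this bound.
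\end{proof}

\begin{algorithm}[H]
\caption{\sc Merge}
\textbf{Input:} $\cP$, $w$, $\nu$, $\rho$.\quad \textbf{Output:} a coarser partition $\cP'$.
\begin{algorithmic}[1]
\STATE Run {\sc Diffuse}.
\STATE The root of $\cB$ draws $\tau$ uniformly from $\{0,\dots,N-1\}$ and broadcasts it.
\STATE Return the shifted partition of $H$ with lengths $\ell_e=\rho\,d_e^\tau$ and radius $R=\rho/5$.
\end{algorithmic}
\end{algorithm}

All lengths are at least $1$, so the last line takes $O(\rho)$ steps on $H$. Each supernode that is not a center also picks the last edge of a shortest path from its center. These edges span each new cluster by a tree of depth at most $\rho/5$ in $H$. Hence an aggregation over $\cP'$ takes $O(\rho)$ steps on $H$.

\begin{lemma}[\textbf{Merging}]\label{lem:merge}
There is a number $K_0=O(\log^2n)$, $K_0\ge2$, with the following property. For every union $S$ of clusters of $\cP$ there is a random union $S'$ of clusters of $\cP'$ such that
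\begin{enumerate}
\item[(i)] $\nu(S\sd S')\le2\rho\,w(\partial S)$;
\item[(ii)] $\Ex\,w(\partial S')\le K_0\,w(\partial S)$;
\item[(iii)] $\Ex\sum_{C\in\cP',\,C\subseteq S'}w(\partial C)\le K_0\,\nu(S)/\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the outcome of {\sc Diffuse}. Let $g_u^t=p^t_u(S)$ and define $S'=\{u: g^\tau_{z(u)}\ge1/2\}$. By Lemma~\ref{lem:mpx} and \eqref{eq:length}, $\|p^\tau_u-p^\tau_{z(u)}\|_1\le1/5$, so $|g^\tau_u-g^\tau_{z(u)}|\le0.1$. Therefore
\begin{equation}\label{eq:sides}
g_u^\tau\ge0.4\ \text{ for }u\in S',\qquad g_u^\tau\le0.6\ \text{ for }u\notin S'.
\end{equation}
Given $\tau$, an edge $e$ joins different new clusters with probability at most $30\ln(2n)\,d_e^\tau$.

\emph{(i)} Let $Z_t=\{u:|g_u^t-\mathbf 1_S(u)|\ge0.4\}$. By Lemma~\ref{lem:leak}, $\nu(Z_t)\le2\rho\,w(\partial S)$. By \eqref{eq:sides}, $S\sd S'\subseteq Z_\tau$.

\emph{(ii)} Let $X_t$ be the set of edges $uv$ with $\max\{g^t_u,g^t_v\}\ge0.4$ and $\min\{g^t_u,g^t_v\}\le0.6$. By \eqref{eq:sides}, $\partial S'\subseteq X_\tau$. An edge of $X_t$ is in $\partial S$ or has an end in $Z_t$. So $w(X_t)\le w(\partial S)+\nu(Z_t)\le3\rho\,w(\partial S)$. We use an entropy that is cut off away from the boundary of $S$:
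\[
\Psi(p)=\min\big\{\Ent(p),\ 5p(S)\ln n,\ 5(1-p(S))\ln n\big\}+50\,p(S)(1-p(S)).
\]
Both summands are concave and nonnegative. Let $e=uv\in X_t$. There are two cases.
\begin{itemize}
\item Both $g^t_u$ and $g^t_v$ lie in $[0.2,0.8]$. Then the first summand equals $\Ent$ at $p_u^t$, at $p_v^t$ and at their midpoint. So $J_\Psi(p_u^t,p_v^t)\ge(\delta_e^t)^2/8$ by \eqref{eq:pinsker}.
\item Otherwise $|g^t_u-g^t_v|\ge0.2$. Then the second summand gives $J_\Psi(p_u^t,p_v^t)\ge50(g^t_u-g^t_v)^2/4\ge1/2\ge(\delta_e^t)^2/8$.
\end{itemize}
So Lemma~\ref{lem:potential} applies. Moreover $\Psi(p_u^N)\le(5\ln n+50)|g_u^N-\mathbf 1_S(u)|$, so Lemma~\ref{lem:leak} gives $\sum_u\nu(u)\Psi(p_u^N)=O(\rho\log n)\,w(\partial S)$. Hence
\[
\Ex\,w(\partial S')\le30\ln(2n)\cdot\frac1N\sum_{t<N}\sum_{e\in X_t}w_ed_e^t=O(\log^2n)\,w(\partial S).
\]

\emph{(iii)} Let $Y_t$ be the set of edges $uv$ with $\max\{g_u^t,g_v^t\}\ge0.4$. Every edge with an end in $S'$ belongs to $Y_\tau$. By Lemma~\ref{lem:leak}, $w(Y_t)\le\sum_u\nu(u)g_u^t/0.4=2.5\,\nu(S)$. This time use
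\[
\Psi(p)=\min\big\{\Ent(p),\ 5p(S)\ln n\big\}+50\,p(S)(1-p(S)).
\]
For $uv\in Y_t$, either both $g_u^t$ and $g_v^t$ are at least $0.2$, or they differ by at least $0.2$. The same two arguments show that Lemma~\ref{lem:potential} applies. Now $\Psi(p)\le(5\ln n+50)p(S)$, so $\sum_u\nu(u)\Psi(p_u^N)=O(\log n)\,\nu(S)$. The sum in (iii) counts each cut edge at most twice, so its expectation is at most
\[
60\ln(2n)\cdot\frac1N\sum_{t<N}\sum_{e\in Y_t}w_ed_e^t=O(\log^2n)\,\nu(S)/\rho .\qedhere
\]
\end{proof}

\subsection{Splitting Clusters}\label{sec:split}

Merged clusters can be long and thin, and the general bound for an aggregation over connected clusters is only $O(D+\sqrt n)$ rounds. We now use the assumption that $G$ is simple and unweighted. Fix an integer $\gamma\ge1$, the factor that we are willing to lose, and set
\[
T=\lceil D+F(\gamma)\rceil,\qquad\theta=n/T^2 .
\]
Let $\mu(v)=\deg(v)$ if $\deg(v)\le\theta$, and $\mu(v)=0$ otherwise. Then $\mu(V)\le\min\{2m,\,n^2/T^2\}$. Also $T^3\ge mD/\gamma$ or $T^5\ge n^2D/\gamma$. In both cases
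\begin{equation}\label{eq:mu}
\mu(V)\le2\gamma T^3/D .
\end{equation}
For an edge $e$ of $\cB$, let $V_e$ be the set of nodes below $e$, and let $a_e=\min\{\gamma,\ \mu(V_e)/T\}$. Let $a_e=0$ for all other edges. In this subsection the weights are
\begin{equation}\label{eq:weights}
w_e=1+a_e\ \in[1,2\gamma].
\end{equation}
They are computed in $O(D)$ rounds.

\begin{lemma}\label{lem:inner}
Every $X\subseteq V$ satisfies $a(E(X))\le\mu(X)+D\cdot a(\partial X)$.
\end{lemma}

\begin{proof}
Let $e\in E(X)$ be a tree edge. Every node of $V_e\setminus X$ lies in $V_f$ for some tree edge $f\in\partial X$ below $e$. The function $\min\{\gamma,\cdot\}$ is monotone and subadditive, so
\[
a_e\le\frac{\mu(X\cap V_e)}T+\sum_{f\in\partial X\text{ below }e}a_f .
\]
Sum over $e$. Each node and each tree edge lies below at most $D$ tree edges, and $D\le T$.
\end{proof}

Call a cluster $C$ \emph{large} if it contains the root of $\cB$, or $|C|>n/T$, or $\mu(C)>\mu(V)/T$. Otherwise call it \emph{small}. A partition has at most $2T+1$ large clusters.

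Let $C$ be small. Its \emph{pieces} are the components of the forest that $\cB$ induces on $C$. A piece $P$ is \emph{heavy} if $\mu(P)\ge\gamma T$, and \emph{light} otherwise. A node of $C$ is \emph{dense} if its degree exceeds $\theta$ and at least half of its neighbors are in $C$. A node of $C$ is \emph{firm} if it is dense or lies in a heavy piece, and \emph{loose} otherwise.

\begin{algorithm}[H]
\caption{\sc Split}
\textbf{Input:} a partition $\cP'$.\quad \textbf{Output:} a finer partition.
\begin{algorithmic}[1]
\STATE Find the large clusters by $O(1)$ aggregations over $\cP'$, and leave them unchanged.
\FOR{every small cluster $C$ in parallel}
\STATE Give an edge of $G[C]$ length $1$ if both its ends are loose, and length $0$ otherwise.
\STATE Replace $C$ by the shifted partition of $G[C]$ with these lengths and radius $T$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[\textbf{Splitting}]\label{lem:split}
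Let $C$ be a small cluster, and let $C_1,C_2,\dots$ be the parts that replace it.
\begin{enumerate}
\item[(i)] $\Ex\sum_jw(\partial C_j)\le(1+60\ln(2n))\,w(\partial C)$.
\item[(ii)] Each node of $C_j$ is joined to its center by a shortest path that lies in $C_j$ and has at most $25T$ edges.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i)} Let $X$ be the union of the light pieces. The root is not in $C$, so each piece $P$ has its own parent edge $e\in\partial C$, and $P\subseteq V_e$. If $P$ is light, then $a_e\ge\mu(P)/T$. Hence $\mu(X)\le T\,w(\partial C)$.

A loose node $v$ lies in $X$. Either $\deg(v)=\mu(v)$, or more than half of its edges are in $\partial C$. So there are at most $\mu(X)+2|\partial C|$ edges of length $1$, and all of them lie in $E(X)$. Every tree edge in $\partial X$ is in $\partial C$, so Lemma~\ref{lem:inner} gives $a(E(X))\le\mu(X)+D\,w(\partial C)$. The edges of length $1$ thus have total weight at most
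\[
2\mu(X)+(2+D)\,w(\partial C)\le5T\,w(\partial C).
\]
By Lemma~\ref{lem:mpx}, each of them is cut with probability at most $6\ln(2n)/T$, and no other edge of $G[C]$ is cut. A cut edge is counted twice in the sum. This proves (i).

\emph{(ii)} Among the shortest paths from $z(v)$ to $v$ in $G[C]$, let $\pi$ have the fewest edges. By Lemma~\ref{lem:mpx} it lies in the part of $v$ and has at most $T$ edges of length $1$. Every other edge of $\pi$ has a firm end. So it suffices to show that $\pi$ has at most $12T$ firm nodes. By the choice of $\pi$, two nodes of $\pi$ that are joined in $G[C]$ by a path of $h$ edges of length $0$ are at most $h$ edges apart on $\pi$.

By \eqref{eq:mu}, there are at most $\mu(C)/(\gamma T)\le\mu(V)/(\gamma T^2)\le2T/D$ heavy pieces. Two nodes of a heavy piece are joined by at most $2D$ tree edges, all of length $0$. So $\pi$ has at most $2D+1\le3D$ nodes in each heavy piece, and at most $6T$ in all of them.

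Two dense nodes with a common neighbor in $C$ are joined by two edges of length $0$. So each node of $C$ is adjacent to at most three dense nodes of $\pi$. Since $G$ is simple, a dense node has more than $\theta/2$ distinct neighbors in $C$. So $\pi$ has at most $6|C|/\theta\le6T$ dense nodes.
\end{proof}

\begin{lemma}\label{lem:aggregate}
Apart from its first line, {\sc Split} takes $O(T)$ rounds. An aggregation over its output takes $O(T)$ rounds.
\end{lemma}

\begin{proof}
The pieces are disjoint trees of depth at most $D$, so all nodes learn whether they are firm in $O(D)$ rounds. By Lemmas~\ref{lem:mpx} and~\ref{lem:split}(ii), the shifted partitions take $O(T)$ rounds. Each new part then builds a BFS tree of depth at most $25T$ from its center and aggregates over it. The at most $2T+1$ large clusters aggregate over $\cB$ in $O(D+T)$ rounds.
\end{proof}

\subsection{Description and Analysis of the Algorithm}

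Let $K=K_0(1+60\ln(2n))=O(\log^3n)$. The algorithm receives $\phi\in[n^{-2},1]$ and integers $k,\gamma\ge1$. It uses $T$ from Section~\ref{sec:split} and
\[
\psi=32000\,(4K^2)^k\gamma\phi,\qquad\rho=\big\lfloor(400\gamma\phi)^{-1/k}/K\big\rfloor .
\]
If $\psi<1$, then $(400\gamma\phi)^{-1/k}>4K^2$. So $\rho\ge5$ and
\begin{equation}\label{eq:rho}
(K\rho)^k\le\frac1{400\gamma\phi}\le(2K\rho)^k .
\end{equation}
In particular $\rho^k\le n^2$ and $k=O(\log n)$.

A cut is read off a partition by the following rule, {\sc Select}. Call a cluster $C$ \emph{good} if $|\partial C|\le\psi\vol(C)$ and $\vol(C)\le1.2m$. If some good cluster has volume at least $m/2$, return it. Otherwise, order the good clusters by name and return the union of the longest prefix whose volume is at most $m$. If there is no good cluster, return nothing.

\begin{lemma}\label{lem:select}
If the good clusters have total volume $x>0$, then {\sc Select} returns a cut of conductance at most $1.5\psi$ in which both sides have volume at least $\min\{x,m/2\}$. It takes $O(1)$ aggregations and $O(D\log n)$ further rounds.
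\end{lemma}

\begin{proof}
In the first case, the complement of the returned cluster $C$ has volume at least $0.8m\ge\frac23\vol(C)$. In the second case the prefix is the smaller side, so its conductance is at most $\psi$. It contains all good clusters or has volume more than $m/2$. It is found by binary search on the names, using $\cB$.
\end{proof}

\begin{algorithm}[H]
\caption{\sc DiffusionCut}
\textbf{Input:} $\phi$, $k$, $\gamma$.\quad \textbf{Output:} a cut of conductance at most $1.5\psi$, or nothing.
\begin{algorithmic}[1]
\STATE Let $\cP_0$ be the partition into single nodes. If $\psi\ge1$, output {\sc Select}$(\cP_0)$ and stop.
\STATE If $\rho^k\le T$, the run is \emph{shallow} and $w\equiv1$. Otherwise it is \emph{deep} and $w$ is given by \eqref{eq:weights}.
\FOR{$\Theta(\log n)$ independent repetitions}
\FOR{$i=0$ to $k-1$}
\STATE Give each $C\in\cP_i$ the mass $\nu_i(C)=w(\partial C)+\vol(C)/\rho^i$.
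\STATE $\cP_{i+1}\leftarrow$ {\sc Merge}$(\cP_i,w,\nu_i,\rho)$.
\STATE If the run is deep, $\cP_{i+1}\leftarrow$ {\sc Split}$(\cP_{i+1})$.
\ENDFOR
\STATE Record the cut {\sc Select}$(\cP_k)$, if there is one.
\ENDFOR
\STATE Output a recorded cut whose smaller side has the largest volume.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:correct}
Suppose that $\psi<1$, $\vol(S)\le m$ and $\phi(S)\le\phi$. In one repetition of the ideal run, with probability at least $0.65$, the good clusters of $\cP_k$ have total volume at least $\vol(S)/2$.
\end{lemma}

\begin{proof}
Let $S_0=S$, and let $S_{i+1}$ be the set that Lemma~\ref{lem:merge} associates with $S_i$. Since {\sc Split} only refines a partition, $S_{i+1}$ is a union of clusters of $\cP_{i+1}$.

\emph{The set moves little.} We have $w(\partial S_0)\le2\gamma\phi\vol(S)$. So Lemma~\ref{lem:merge}(ii) gives $\Ex\,w(\partial S_i)\le2K^i\gamma\phi\vol(S)$. By Lemma~\ref{lem:merge}(i),
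\[
\vol(S_i\sd S_{i+1})\le\rho^i\nu_i(S_i\sd S_{i+1})\le2\rho^{i+1}w(\partial S_i).
\]
Summing the geometric series and using \eqref{eq:rho}, we get for every $j\le k$
\begin{equation}\label{eq:move}
\Ex\vol(S\sd S_j)\le8(K\rho)^k\gamma\phi\vol(S)\le\vol(S)/50 .
\end{equation}

\emph{The clusters inside it become sparse.} Let $W_i$ be the sum of $w(\partial C)$ over the clusters $C\in\cP_i$ with $C\subseteq S_i$. In a shallow run $W_0=\vol(S)$. In a deep run $D\le T<\rho^k\le1/(\gamma\phi)$, and Lemma~\ref{lem:inner} gives
\[
W_0=\vol(S)+2a(E(S))+a(\partial S)\le3\vol(S)+(2D+1)\gamma\phi\vol(S)\le6\vol(S).
\]
Now $\nu_i(S_i)=W_i+\vol(S_i)/\rho^i$, and $\Ex\vol(S_i)\le2\vol(S)$ by \eqref{eq:move}. So Lemmas~\ref{lem:merge}(iii) and~\ref{lem:split}(i) give
\[
\Ex\,W_{i+1}\le\frac K\rho\Big(\Ex\,W_i+\frac{2\vol(S)}{\rho^i}\Big).
\]
By induction, $\Ex\,W_i\le6(2K/\rho)^i\vol(S)$. By \eqref{eq:rho}, $(2K/\rho)^k\le400(4K^2)^k\gamma\phi=\psi/80$. Hence $\Ex\,W_k\le0.075\,\psi\vol(S)$.

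\emph{Conclusion.} By Markov's inequality, with probability at least $1-\frac1{10}-\frac14$ we have both $\vol(S\sd S_k)\le0.2\vol(S)$ and $W_k\le0.3\,\psi\vol(S)$. Then $0.8\vol(S)\le\vol(S_k)\le1.2m$. So a cluster $C\subseteq S_k$ that is not good has $\psi\vol(C)<|\partial C|\le w(\partial C)$. Such clusters have total volume at most $0.3\vol(S)$. The good clusters in $S_k$ therefore have total volume at least $0.5\vol(S)$.
\end{proof}

\subsection{Time Complexity Analysis}

\begin{lemma}\label{lem:time}
If $\psi\ge1$, {\sc DiffusionCut} takes $\tilde O(D)$ rounds. Otherwise it takes $\tilde O(D+\rho^4\min\{\rho^k,T\})$ rounds. This holds whether or not $G$ has a cut of conductance at most $\phi$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:select}. Let $\psi<1$. By Lemma~\ref{lem:sketch} and the remarks after {\sc Merge}, level $i$ uses $\tilde O(\rho^4)$ aggregations over $\cP_i$, including those for the first line of {\sc Split}. It uses $O(D)$ further rounds in a shallow run and $O(T)$ in a deep run. There are $O(\log^2n)$ levels over all repetitions. It remains to show that an aggregation over any $\cP_i$ takes $O(\min\{\rho^k,T\})$ rounds.

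In a deep run this is Lemma~\ref{lem:aggregate}. In a shallow run, let $h_i$ be the largest diameter of $G[C]$ over $C\in\cP_i$. Two nodes of a cluster of $\cP_{i+1}$ are joined inside it through at most $2\rho/5+1\le\rho$ clusters of $\cP_i$. So $h_{i+1}+1\le\rho(h_i+1)$, and $h_i<\rho^i$. Each cluster builds a BFS tree from its leader and aggregates over it in $O(\rho^k)$ rounds.
\end{proof}

\begin{theorem}\label{thm:general}
Let $k,\gamma\ge1$ be integers, and let $A_k=48000(4K^2)^k=(\log n)^{O(k)}$. Suppose that the simple unweighted network $G$ has a set $S$ with $\vol(S)\le m$ and $\phi(S)\le\phi\le1$. With high probability, {\sc DiffusionCut} outputs a cut of conductance at most $A_k\gamma\phi$ in which both sides have volume at least $\vol(S)/2$. It takes
\[
\tilde O\Big(D+(\gamma\phi)^{-4/k}\min\Big\{\frac1{\gamma\phi},\ D+F(\gamma)\Big\}\Big)
\]
rounds, where the hidden factor does not depend on $k$.
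\end{theorem}

\begin{proof}
By Lemma~\ref{lem:select}, every selected cut has conductance at most $1.5\psi=A_k\gamma\phi$. If $\psi\ge1$, all single nodes are good, and both sides have volume at least $m/2$. If $\psi<1$, then with high probability the real run equals the ideal run and the event of Lemma~\ref{lem:correct} occurs in some repetition. Lemma~\ref{lem:select} then gives the volume bound. The running time follows from Lemma~\ref{lem:time} and $\rho^k\le1/(\gamma\phi)$.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=\lceil8/\eps\rceil$, and choose $c=O(1/\eps)$ with $A_k\le\log^cn$. Apply Theorem~\ref{thm:general} with $\gamma=\lfloor\alpha/A_k\rfloor\ge\alpha/(2A_k)$. The conductance is at most $\alpha\phi$.

Since $\phi\ge n^{-2}$, we have $(\gamma\phi)^{-4/k}\le n^\eps$. Also $F(\gamma)\le(2A_k)^{1/3}F(\alpha)$. This gives the first time bound. For the second, $1/(\gamma\phi)\le2A_k/(\alpha\phi)$, so $(\gamma\phi)^{-1-4/k}=\tilde O(1+(\alpha\phi)^{-1-\eps})$.

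If $\phi$ is not given, run the algorithm for every power of two in $[n^{-2},1]$. Evaluate each resulting cut over $\cB$ and keep the sparsest. One of the guesses lies in $[\phi(G),2\phi(G)]$, and the first time bound holds for every guess.
\end{proof}

Theorem~\ref{thm:general} also allows $k$ to grow. With $\gamma=1$ and $k=\lceil\sqrt{\log n/\log\log n}\,\rceil$, it gives an $n^{o(1)}$-approximation in $n^{o(1)}(D+F(1))$ rounds.

\section{Finding a Cut with the Quadratic Guarantee}\label{sec:quadratic}

For the target $\sqrt\phi$, the two time bounds of Theorem~\ref{thm:main} complement each other. A large $\phi$ makes the second bound small. A small $\phi$ allows a large ratio $\alpha$, which makes the first bound small.

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Apply Theorem~\ref{thm:main} with $\alpha=\max\{\phi^{-1/2},\log^cn\}$. The conductance and the volumes are as claimed. Since $(\alpha\phi)^{-1}\le\phi^{-1/2}$, the time is $\tilde O(D+\phi^{-(1+\eps)/2})$.

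If $\phi^{-1/2}\le F_*$, this is $\tilde O(D+n^\eps F_*)$, because $\phi^{-1/2}\le n$. Otherwise $\alpha>F_*$. By definition, $n^2D=F_*^6$ or $mD=F_*^4$. In both cases $F(\alpha)\le F_*$, so the time is $\tilde O(n^\eps(D+F_*))$.

If $\phi$ is not given, try all powers of two as before.
\end{proof}

\section{Lower Bound}\label{sec:lower}

We reduce from set disjointness. Alice holds $x\in\{0,1\}^L$ and Bob holds $y\in\{0,1\}^L$. They must decide whether $x_i=y_i=1$ for some $i$. With error at most $1/3$ this needs $\Omega(L)$ bits of communication, even with shared randomness \cite{KS,Razborov}. Our graph is the paths-and-tree graph of \cite{PR,DHK}, with each path made so thick that its edges to the tree form a sparse cut.

Let $s\ge1$ and $L\ge\Delta\ge2$ be integers. The graph $G_{x,y}$ has the following parts.
\begin{itemize}
\item There are $2L$ \emph{strands}. Each has layers $1,\dots,L$ of $s$ nodes each, and consecutive layers are joined completely.
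\item There are two \emph{cores} $Q_A$ and $Q_B$ of $s$ nodes each. The core $Q_A$ is joined completely to layer $1$ of strand $i$, unless $i\le L$ and $x_i=1$. The core $Q_B$ is joined completely to layer $L$ of strand $i$, unless $i\le L$ and $y_i=1$.
\item For each multiple $j$ of $\Delta$ in $[1,L]$ there is a \emph{hub}, adjacent to one node of layer $j$ in every strand. The hubs, in order, are the leaves of a balanced binary tree.
\end{itemize}
The graph is simple and connected. It has at most $6L^2s$ nodes and at most $8L^2s^2$ edges. Its diameter is at most $2\Delta+O(\log L)$.

\begin{lemma}\label{lem:gap}
If $x_i=y_i=1$ for some $i$, then $\phi(G_{x,y})\le1/(\Delta s^2)$. Otherwise $\phi(G_{x,y})\ge1/(48L)$.
\end{lemma}

\begin{proof}
In the first case, at most $L/\Delta$ edges leave strand $i$. Its volume is at least $2(L-1)s^2\ge Ls^2$, and at most the volume of strand $2L$. This gives the first bound.

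In the second case every strand is joined to a core. We route $\deg(v)$ units from every node $v$, so that the units of each $v$ end up spread uniformly over $Q_A$.
\begin{enumerate}
\item The inner nodes of the tree send their units, at most $3L$ in all, along the tree to the first hub. Each hub now holds at most $6L$ units. It divides them evenly among its $2L$ strand neighbors. Each strand node now holds at most $2s+4\le6s$ units.
\item Each strand chooses a core joined to it. Its nodes send their units toward that core, and at every step the units are split evenly over the next layer or core. Each layer contributes at most $6$ units to any one edge, so the load is at most $6L$.
\item Each node of $Q_B$ now holds at most $2Ls+12L^2s\le14L^2s$ units. It splits them evenly over its $Ls$ edges to the strands $L+1,\dots,2L$. They continue to $Q_A$ as in step 2. This adds a load of at most $14L$.
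\item Each node of $Q_A$ spreads its own units, at most $2Ls$, evenly over layer $1$ of strand $2L$. That layer returns them evenly to $Q_A$. This adds a load of at most $4L$.
\end{enumerate}
No edge carries more than $24L$ units. Given any cut, let $Z$ be a side that contains at most half of $Q_A$. At least $\vol(Z)/2$ units leave $Z$, so $|\partial Z|\ge\vol(Z)/(48L)$.
\end{proof}

\begin{lemma}\label{lem:simulate}
Let $6L^2s\le n$. Suppose that an algorithm with $O(\log n)$-bit messages has the following property. Whenever $\phi(G_{x,y})\le1/(\Delta s^2)$, it outputs within $r\ge1$ rounds a cut of conductance less than $1/(48L)$, with probability at least $2/3$. Then $r=\Omega(L/\log^2n)$.
\end{lemma}

\begin{proof}
We may assume that $r+1\le L/2-1$. Stop the algorithm after $r$ rounds, and give undecided nodes an arbitrary side. Add one round in which every node tells its side to its neighbors.

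Give position $j$ to the nodes of layer $j$ and to the hub of layer $j$. Give position $0$ to $Q_A$ and position $L+1$ to $Q_B$. An inner node of the tree takes the position of its leftmost leaf. Only tree edges join positions that differ by more than one. For each $j$, at most one tree edge per depth joins a position at most $j$ to a position above $j$. So there are $O(\log L)$ such edges.

Alice and Bob fix the identifiers and share the random bits of all nodes. After $t$ rounds, Alice knows the states at positions at most $L-1-t$, and Bob knows the states at positions at least $t+2$. This holds for $t=0$, because $y$ affects only positions $L$ and $L+1$, and $x$ affects only positions $0$ and $1$. To simulate round $t+1$, Alice needs the messages sent to positions at most $L-2-t$. Those that she cannot compute come from positions at least $L-t$, over $O(\log L)$ tree edges. Since $L-t\ge t+2$, Bob knows these messages and sends them. Bob's case is symmetric. So a round costs $O(\log^2n)$ bits.

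After $r+1$ rounds, every node's state is known to at least one player. Assign each node to one such player according to its position. The players exchange $O(\log n)$ bits to add up the size of the cut and the volumes of its sides. They report an intersection exactly when both sides are nonempty and the conductance is less than $1/(48L)$. By Lemma~\ref{lem:gap}, they are right with probability at least $2/3$. Hence $r\log^2n=\Omega(L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Y=F(\alpha)$ in case (a) and $Y=F_*/\sqrt\beta$ in case (b), so that $Y\ge D$. For a small constant $\sigma\le1/4$, set $L=\lfloor\sigma Y\rfloor$ and $\Delta=\lfloor\sigma D\rfloor$. If $c_0$ is large enough in terms of $\sigma$, then $L\ge\Delta\ge2$. Let $\phi=1/(\Delta s^2)$, with $s$ chosen as follows. The hidden constants below do not depend on $\sigma$.

In case (a), take $s=\lceil7\sqrt{\alpha L/\Delta}\,\rceil=O(\sqrt{\alpha Y/D})$. Then $\alpha\phi\le1/(49L)$, and
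\[
L^2s=O\big(\sigma^2Y^{5/2}\sqrt{\alpha/D}\big)=O(\sigma^2n),\qquad L^2s^2=O(\sigma^2\alpha Y^3/D)=O(\sigma^2m).
\]

In case (b), take $s=\lceil49\beta L/\sqrt\Delta\,\rceil=O(\beta Y/\sqrt D)$. Then $\beta\sqrt\phi\le1/(49L)$, and
\[
L^2s=O\big(\sigma^2\beta Y^3/\sqrt D\big)=O(\sigma^2n),\qquad L^2s^2=O(\sigma^2\beta^2Y^4/D)=O(\sigma^2m).
\]

For small enough $\sigma$ we have $6L^2s\le n$ and $8L^2s^2\le m$. The diameter is at most $D/2+O(\log n)$, which is at most $D$ for large enough $c_0$. So all graphs $G_{x,y}$ belong to the class in the theorem, and Lemma~\ref{lem:simulate} gives the bound $\Omega(Y/\log^2n)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that a simple unweighted network can find an $\alpha$-approximate sparsest cut in $\tilde O(n^\eps(D+F(\alpha)))$ rounds, for every $\alpha\ge(\log n)^{O(1/\eps)}$. When $c_0\log n\le D\le F(\alpha)$, this is optimal in the worst case up to a factor $\tilde O(n^\eps)$.

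Several questions remain. The factor $n^\eps$ also multiplies $D$, so this bound gives no gain over $n^{o(1)}(D+\sqrt n)$ once $D\ge\sqrt n$. It would be good to replace that factor by a polylogarithm. Our ratio loses a polylogarithmic factor at each level, and we do not know whether the ratio $O(\log n)$ or $O(\sqrt{\log n})$ can be reached in $n^{2/5+o(1)}$ rounds on networks of polylogarithmic diameter. Finally, Lemma~\ref{lem:split} applies to arbitrary partitions, so it may help with other cut and flow problems on unweighted networks.

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{ARV} S.~Arora, S.~Rao and U.~Vazirani. Expander flows, geometric embeddings and graph partitioning. \emph{J. ACM} 56(2), 2009.

\bibitem{AL} B.~Awerbuch and T.~Leighton. A simple local-control approximation algorithm for multicommodity flow. In \emph{FOCS}, 1993.

\bibitem{CS} Y.-J.~Chang and T.~Saranurak. Improved distributed expander decomposition and nearly optimal triangle enumeration. In \emph{PODC}, 2019.

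\bibitem{CMPS} D.~Chen, S.~Meierhans, M.~Probst Gutenberg and T.~Saranurak. Parallel and distributed expander decomposition: simple, fast, and near-optimal. In \emph{SODA}, 2025. arXiv:2410.13451.

\bibitem{DHK} A.~Das Sarma, S.~Holzer, L.~Kor, A.~Korman, D.~Nanongkai, G.~Pandurangan, D.~Peleg and R.~Wattenhofer. Distributed verification and hardness of distributed approximation. \emph{SIAM J. Comput.} 41(5), 2012.

\bibitem{DMP} A.~Das Sarma, A.~R.~Molla and G.~Pandurangan. Distributed computation of sparse cuts. arXiv:1310.5407, 2013.

\bibitem{FGLPSY} S.~Forster, G.~Goranci, Y.~P.~Liu, R.~Peng, X.~Sun and M.~Ye. Minor sparsifiers and the distributed Laplacian paradigm. In \emph{FOCS}, 2021.

\bibitem{FWY} K.~Fountoulakis, D.~Wang and S.~Yang. $p$-Norm flow diffusion for local graph clustering. In \emph{ICML}, 2020.

\bibitem{GKKLP} M.~Ghaffari, A.~Karrenbauer, F.~Kuhn, C.~Lenzen and B.~Patt-Shamir. Near-optimal distributed maximum flow. In \emph{PODC}, 2015.

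\bibitem{GK} M.~Ghaffari and F.~Kuhn. Distributed minimum cut approximation. In \emph{DISC}, 2013. arXiv:1305.5520.

\bibitem{GHRSS} G.~Goranci, M.~Henzinger, H.~R\"acke, S.~Sachdeva and A.~R.~Sricharan. Electrical flows for polylogarithmic competitive oblivious routing. In \emph{ITCS}, 2024.

\bibitem{GRST} G.~Goranci, H.~R\"acke, T.~Saranurak and Z.~Tan. The expander hierarchy and its applications to dynamic graph algorithms. In \emph{SODA}, 2021.

\bibitem{Indyk} P.~Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM} 53(3), 2006.

\bibitem{KS} B.~Kalyanasundaram and G.~Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM J. Discrete Math.} 5(4), 1992.

\bibitem{KKOV} R.~Khandekar, S.~Khot, L.~Orecchia and N.~Vishnoi. On a cut-matching game for the sparsest cut problem. Technical report, UC Berkeley, 2007.

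\bibitem{KRV} R.~Khandekar, S.~Rao and U.~Vazirani. Graph partitioning using single commodity flows. \emph{J. ACM} 56(4), 2009.

\bibitem{KMP} I.~Koutis, G.~L.~Miller and R.~Peng. Approaching optimality for solving SDD linear systems. In \emph{FOCS}, 2010.

\bibitem{KM} F.~Kuhn and A.~R.~Molla. Distributed sparse cut approximation. In \emph{OPODIS 2015}, LIPIcs 46, 10:1--10:14.

\bibitem{KP} S.~Kutten and D.~Peleg. Fast distributed construction of small $k$-dominating sets and applications. \emph{J. Algorithms} 28(1), 1998.

\bibitem{MdV} Y.~Maus \textcircled{r} T.~de Vos. Distributed sparsest cut via eigenvalue estimation. arXiv:2508.19898, 2025.

\bibitem{MPX} G.~L.~Miller, R.~Peng and S.~C.~Xu. Parallel graph decompositions using random shifts. In \emph{SPAA}, 2013.

\bibitem{Peleg} D.~Peleg. \emph{Distributed Computing: A Locality-Sensitive Approach}. SIAM, 2000.

\bibitem{PR} D.~Peleg and V.~Rubinovich. A near-tight lower bound on the time complexity of distributed minimum-weight spanning tree construction. \emph{SIAM J. Comput.} 30(5), 2000.

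\bibitem{Razborov} A.~A.~Razborov. On the distributional complexity of disjointness. \emph{Theoret. Comput. Sci.} 106(2), 1992.

\bibitem{Vaughn} T.~Vaughn. Cut-matching with attenuation: faster expander decompositions and approximate max flow. arXiv:2611.36753, 2026.

\end{thebibliography}

\end{document}
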